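\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ba}{\overline{a}}
\newcommand{\ub}{\underline{b}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Lower Bounds for Approximating Risk Measures\\ of Continuous-Time Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
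Dentcheva and Ruszczy\'nski evaluate risk in a finite Markov chain by a nonlinear backward Kolmogorov equation, which they approximate by nesting law invariant risk mappings at $N$ dates. We study how far this approximation can be improved when the equation comes from a semi-differentiable, law invariant, coherent risk measure other than the expectation.
On a class of chains containing all irreducible birth-and-death chains with at least four states, every nested scheme of law invariant convex risk measures on a sufficiently fine grid has error $\Omega(1/N)$ for one of four fixed terminal costs. The grid and the measures may be tailored to the chain.
With bounded time-dependent running costs, the same lower bound holds on a three-state chain for every method that uses only the law of the sampled states and period costs. The order $1/N$ is attained.
We then allow arbitrary algorithms, for rational polyhedral models such as the Average Value at Risk. With $n$ states, unit horizon, and exit rates at most one, $B$ bits of the risk can be computed in time $2^{O(\sqrt{B\log(nB)})}$, up to polynomial factors. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor.
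\end{abstract}

\section{Introduction}

This paper concerns the accuracy with which the risk of a continuous-time Markov chain can be recovered from a discrete-time model, and the effort needed to compute it by other means.

Dentcheva and Ruszczy\'nski \cite{DR} differentiate a coherent transition risk mapping along the generator of the chain. The derivative, called the risk multigenerator, defines a nonlinear backward Kolmogorov equation. Their last theorem states that discrete-time Markov risk measures of the sampled chain converge to its solution. No rate is given. Limit theorems for nested risk measures, rescaled with the time step, were obtained in \cite{Stadje} for Brownian motion and in \cite{MPS} for jump processes.

Exact law invariance is known to conflict with time consistency. Kupper and Schachermayer \cite{KS} showed that, for relevant risk measures, the two properties leave only the entropic family. Related results cover finite trees \cite{Shapiro}, finite horizons \cite{BPS}, and continuous time \cite{BDMS}. Nesting law invariant measures is the usual way around this conflict, and it is characterized axiomatically in \cite{BPS}. These results do not say how close a nested measure with $N$ dates can come to a continuous-time one.

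Our first goal is to determine this distance. One might expect that tuning the mapping to the step, the state, and the chain would give a scheme of higher order. Theorem \ref{t:barrier} excludes this for convex law invariant mappings, on a class of chains that includes the irreducible birth-and-death chains with at least four states. The error is at least of order $1/N$, even with terminal costs only. Theorem \ref{t:info} needs neither convexity nor monotonicity. On a three-state chain, it gives two running costs that have the same law on the grid, but whose risks differ by order $1/N$. Both bounds are attained. They resemble the order barriers for monotone and positive difference schemes \cite{Godunov,BC}, but their cause is different. The exact flow of the equation is itself monotone and convex, and the obstruction is law invariance.

Our second goal is to find the limit for arbitrary algorithms. For polyhedral multigenerators, the backward equation is the Bellman equation of a continuous-time Markov decision process. Fearnley, Rabe, Schewe, and Zhang \cite{FRSZ} approximate such equations to any fixed order by piecewise polynomials. We show that a rounded version of their method, with growing order, computes $B$ bits for $n$ states in time $2^{O(\sqrt{B\log(nB)})}$, up to polynomial factors, when the horizon and the exit rates are normalized. Under the Exponential Time Hypothesis, the exponent cannot be improved by more than a constant factor (Theorem \ref{t:eth}). This holds for an uncontrolled chain with the Average Value at Risk at any fixed rational level in $(0,1)$. The risk-neutral equation, in contrast, is solved in polynomial time by Taylor's series.

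The closest hardness results concern exact decision problems for Markov decision processes \cite{Balaji,MSS}, and differential equations whose right-hand side is an arbitrary polynomial-time Lipschitz function \cite{Kawamura}. We borrow three ideas from earlier work. Linear systems are simulated by Markov chains in \cite{MSS}. Boolean search is encoded in an integral in \cite{Friedman,Kawamura}. Truth assignments are encoded by the oscillations of a value function in \cite{FIS}. The additional step here is a pair of states that jump to each other. The difference of their values obeys a linear equation, while the sum integrates the absolute value of the difference.

Section \ref{s:prelim} describes the models and proves the upper bound $O(1/N)$. Sections \ref{s:barrier} and \ref{s:info} contain the two matching lower bounds. Section \ref{s:circuits} embeds a class of analog circuits in risk-averse chains, and section \ref{s:complexity} applies the embedding to the complexity of risk evaluation.

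\section{Preliminaries}
\label{s:prelim}

\subsection{Risk Multigenerators}

Let $\{X_t\}_{0\le t\le T}$ be a time-homogeneous Markov chain on a set $\Xc$ of $n$ states, with generator $G\ne0$ and transition kernels $Q_h=e^{hG}$. We write $G(y|x)$ for the rate from $x$ to $y$, $\1_y$ for the indicator of $y$, and $r_\pm=\max(\pm r,0)$. All norms are supremum norms or the induced matrix norms.

For a bounded measurable running cost $c$ and a terminal cost $f$, the \emph{risk value function} solves
\begin{equation}
\label{ode}
-\frac{dv_t(x)}{dt}=c_t(x)+H_x(v_t),\qquad v_T=f,
\end{equation}
where $H_x$ is the support function of the risk multigenerator at $x$ \cite[sec.~8]{DR}. We take \eqref{ode} as a definition and do not use the axioms from which it is derived there. Put
\[
U_x(v)=\sum_{y\ne x}G(y|x)\big(v(y)-v(x)\big)_+,\qquad
W_x(v)=\sum_{y\ne x}G(y|x)\big(v(y)-v(x)\big)_- .
\]
The following assumption is in force throughout the paper.

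\begin{assumption}
\label{a:C}
For a compact set $C\subset[1,\infty)\times[0,1]$ we have
\begin{equation}
\label{H}
H_x(v)=\max_{(a,b)\in C}\big[aU_x(v)-bW_x(v)\big],\qquad x\in\Xc.
\end{equation}
The numbers $\ba=\max_{(a,b)\in C}a$ and $\ub=\min_{(a,b)\in C}b$ satisfy $\ub<1<\ba$.
\end{assumption}

\begin{example}
\label{e:two}
The multigenerators calculated in \cite[sec.~7]{DR} have this form. For the Average Value at Risk at level $\alpha\in(0,1)$, take $C=\{(1/\alpha,0)\}$. For the first-order mean--semideviation with weight $\kappa\in(0,1]$, take $C=\{(1+\kappa,1),(1,1-\kappa)\}$.
\end{example}

The assumption covers much more than these examples. By a \emph{law invariant convex risk measure} we mean a law invariant, monotone, translation invariant, and convex functional on the bounded random variables of a standard atomless probability space. It is \emph{coherent} if it is also positively homogeneous. Applied to the law of $v$ under $m$, it defines a transition risk mapping $\sigma(x,m,v)$.

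\begin{lemma}
\label{l:C}
Let $\rho$ be a law invariant coherent risk measure other than the expectation. If its risk multikernel is semi-differentiable in the direction $G$, in the sense of \cite[Def.~7.4]{DR}, then Assumption \ref{a:C} holds.
\end{lemma}
\begin{proof}
By Kusuoka's theorem \cite{Kusuoka}, $\rho$ is a supremum of Choquet integrals with concave nondecreasing distortions $g$, where $g(0)=0$ and $g(1)=1$. Let $m_\varepsilon=\delta_x+\varepsilon G(\cdot|x)$. Denote by $A_r^\pm$ the rate from $x$ into the set $\{y:\pm(v(y)-v(x))>r\}$. Then
\[
\frac{\sigma(x,m_\varepsilon,v)-v(x)}{\varepsilon}
=\sup_g\int_0^\infty\Big[\frac{g(\varepsilon A_r^+)}{\varepsilon}-\frac{1-g(1-\varepsilon A_r^-)}{\varepsilon}\Big]\,dr .
\]
The left-hand side is the support function of the difference quotient of the multikernel at $x$, so it tends to the finite number $H_x(v)$ as $\varepsilon\downarrow0$. By concavity, the integrand increases as $\varepsilon\downarrow0$. The limit therefore commutes with the supremum and the integral. Taking $v=\1_y$ with $G(y|x)>0$ shows that $\sup_g g'(0)<\infty$. We obtain \eqref{H}, with $C$ the closure of the set of pairs $(g'(0),g'(1))$. Every $g$ other than the identity has $g'(1)<1<g'(0)$.
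\end{proof}

Since $ar_+-br_-=\max_{b\le\beta\le a}\beta r$, the vector $H(v)$ is the componentwise maximum of $Dv$ over a set of generators $D$ with $\|D\|\le\ba\|G\|$. Hence $H$ is Lipschitz continuous with this constant. For $c=0$, the flow of \eqref{ode} is monotone, convex, and nonexpansive, and it preserves constants (see, \emph{e.g.}, \cite{Nendel}).

\subsection{Nested Schemes}

\begin{definition}
A \emph{nested scheme} consists of a grid $0=t_0<\dots<t_N=T$ and law invariant functionals $\rho_{i,x}$, for $0\le i<N$ and $x\in\Xc$. Its values are $u_N=f$ and
\begin{equation}
\label{scheme}
u_i(x)=\rho_{i,x}\Big(\int_{t_i}^{t_{i+1}}c_t(X_t)\,dt+u_{i+1}(X_{t_{i+1}})\Big),
\end{equation}
where the chain starts from $X_{t_i}=x$. Its \emph{error} is $\max_i\|u_i-v_{t_i}\|$. The scheme is \emph{convex} if all $\rho_{i,x}$ are law invariant convex risk measures.
\end{definition}

We write $h_i=t_{i+1}-t_i$. The grid and the functionals may depend on $N$, $G$, $C$, and $T$, but not on the costs. For $c=0$, \eqref{scheme} has the form of the recursion in \cite[sec.~9]{DR}. For $c\ne0$, we grant the scheme the exact period costs, so that no quadrature error arises.

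\begin{proposition}
\label{p:upper}
For every chain and every $T$ a constant $K$ exists with the following property. For all large $N$, some convex scheme has error at most $K(\|c\|+\|f\|)/N$ for all $c$ and $f$.
\end{proposition}
\begin{proof}
Use the uniform grid with step $h=T/N$. Let $\lambda=\max_x|G(x|x)|$ and $\kappa=2\ba\lambda h$, and suppose $\kappa\le1$. For $(a,b)\in C$, put $a'=\max(a,1+\kappa)$ and $b'=\min(b,1-\kappa)$. At all dates and states use
\[
\rho(Z)=\sup_{(a,b)\in C}\ \min_{\eta\in\R}\Big\{\eta+\Eb\big[a'(Z-\eta)_+-b'(Z-\eta)_-\big]\Big\}.
\]
Each minimum is a convex combination of the mean and an Average Value at Risk \cite{RU}. Thus $\rho$ is law invariant and coherent.

Let $Z=\int_{t_i}^{t_{i+1}}c_t(X_t)\,dt+v_{t_{i+1}}(X_{t_{i+1}})$, with $X_{t_i}=x$. Outside an event of probability $p\le\lambda h$, it equals $\eta_0=\int_{t_i}^{t_{i+1}}c_t(x)\,dt+v_{t_{i+1}}(x)$. We have $a'p+b'\le1\le a'(1-p)$, so the one-sided derivatives in $\eta$ show that every minimum is attained at $\eta_0$. Consequently,
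\[
\rho(Z)=\eta_0+hH_x(v_{t_{i+1}})+O(h^2)=v_{t_i}(x)+O(h^2),
\]
with constants proportional to $\|c\|+\|f\|$. As $\rho$ is nonexpansive, the error is at most the sum of these $N$ local errors.
\end{proof}

For the Average Value at Risk and large $N$, the measure $\rho$ in this proof is the Average Value at Risk itself.

\section{The Order Barrier for Convex Schemes}
\label{s:barrier}

In continuous time, the value of a state is compared only with the values of its successors. A law invariant mapping must also compare it with states that are two jumps away. This creates a kink, which a convex scheme cannot cancel. We isolate the kink in the following configuration.

\begin{assumption}
\label{a:graph}
There are distinct states $x,x',y,z$ such that $G(z|x)$, $G(x'|x)$, and $G(y|x')$ are positive, and there is no transition in either direction between $y$ and $\{x,z\}$. Moreover, either $C$ is finite or the undirected transition graph is bipartite.
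\end{assumption}

Four consecutive states $z,x,x',y$ of an irreducible birth-and-death chain satisfy the assumption for every $C$. We first find a region in which the equation is linear, although the value of $y$ crosses the values of $x$ and $z$.

\begin{lemma}
\label{l:linear}
Under Assumption \ref{a:graph}, a function $f$ exists with $f(x)=0$, $f(y)=-5$, $f(z)=-10$, and $f\le-5$ outside $x$, such that $H(u)=Du$ on the set
\[
\Uc=\big\{u:\ \|u-f-\theta\1_y\|\le2\ \text{for some}\ |\theta|\le10\big\}.
\]
Here $D$ is a fixed generator with $D(z|x)=\ub\,G(z|x)$.
\end{lemma}
\begin{proof}
Suppose the graph is bipartite. Then $x$ and $y$ lie in one class and $z$ in the other. Put $f=-5$ on the rest of the first class and $f=-20$ on the rest of the second. For $u\in\Uc$, every transition from the first class decreases $u$, and every transition from the second increases it. We obtain $D$ by multiplying the corresponding rows of $G$ by $\ub$ and $\ba$.

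Suppose $C$ is finite. Finitely many interior rays divide the quadrant of pairs $(U,W)$ into closed sectors, on each of which one element of $C$ maximizes $aU-bW$. Let $\varphi$ vanish on $\{x,y,z\}$ and take distinct negative values elsewhere. If $U_w(\varphi)$ and $W_w(\varphi)$ are both positive, then $w\notin\{x,y,z\}$, and their ratio is strictly decreasing in $\varphi(w)$. By avoiding finitely many hyperplanes, we may thus assume that none of these pairs lies on a dividing ray.

Put $f=R\varphi$ outside $\{x,y,z\}$, with $R$ large. The increment of $u$ along any transition then has a constant sign on $\Uc$, so all $U_w$ and $W_w$ are linear there. Furthermore,
\[
\big(U_w(u),W_w(u)\big)=R\big(U_w(\varphi),W_w(\varphi)\big)+O(1),\qquad u\in\Uc.
\]
If the pair on the right is nonzero, the pair on the left stays in one sector. If it is zero, then $w$ has at most one successor, and the pair on the left stays on one axis. Hence $H$ is given on $\Uc$ by a single generator. All transitions from $x$ decrease $u$, which gives the value of $D(z|x)$.
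\end{proof}

We use the known fact that a law invariant convex risk measure satisfies $\rho(\Eb[Z|\mathcal G])\le\rho(Z)$ for every sub-$\sigma$-algebra $\mathcal G$. See \cite[sec.~4.5]{FS}; the continuity assumed there is automatic by \cite{JST}.

\begin{lemma}
\label{l:swap}
Let $m$ be a probability measure on $\Xc$, and let $\sigma(u)$ be a law invariant convex risk measure of $u$ under $m$. Every subgradient $\mu\in\partial\sigma(u^0)$ is a probability measure with a density $d=\mu/m$. For distinct states $p,q$ in the support of $m$, for $0\le\theta\le\min(m(p),m(q))$, and for all $u$,
\begin{equation}
\label{swap}
\sigma(u)\ge\sigma(u^0)+\langle\mu,u-u^0\rangle+\theta\big(d(p)-d(q)\big)\big(u(q)-u(p)\big).
\end{equation}
If $x$ is the unique maximizer of $u^0$ and $m(x)>0$, then $d(x)\ge1$.
\end{lemma}
\begin{proof}
Monotonicity and translation invariance make $\mu$ a probability measure. It has a density because $\sigma$ ignores states of probability zero.

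Realize $m$ on an atomless space. Exchange the values of $u$ on two events of probability $\theta$, one inside the event corresponding to $p$ and one inside that corresponding to $q$. This preserves the law. The conditional expectation $u'$ of the new variable, given the state, satisfies
\[
u'-u=\theta\big(u(q)-u(p)\big)\Big(\frac{\1_p}{m(p)}-\frac{\1_q}{m(q)}\Big).
\]
Now $\sigma(u)\ge\sigma(u')\ge\sigma(u^0)+\langle\mu,u'-u^0\rangle$, which is \eqref{swap}. With $u=u^0$ and $q=x$, it gives $d(p)\le d(x)$ for all $p$ in the support of $m$. Hence $d(x)\ge1$.
\end{proof}

\begin{theorem}
\label{t:barrier}
Suppose Assumptions \ref{a:C} and \ref{a:graph} hold, $T>0$, and $c=0$. Then there exist four terminal costs and constants $\tau,c_0>0$ such that every convex scheme with $N$ steps, each of length at most $\tau$, has error at least $c_0/N$ for one of these costs.
\end{theorem}
\begin{proof}
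With $f$ and $D$ from Lemma \ref{l:linear}, the four costs are
\[
f^0=f,\qquad f^\pm=f\pm10\cdot\1_y,\qquad f^*=f+\1_z .
\]
Let $g=G(z|x)$ and $\gamma=\frac14G^2(y|x)$. Since $G(y|x)=0$, we have $\gamma>0$ and $Q_s(y|x)=2\gamma s^2+O(s^3)$. Fix $\eta\in(0,\frac12)$ with
\begin{equation}
\label{eta}
\frac{\ub+2\eta}{(1-\eta)^3}\le\frac{1+\ub}{2}.
\end{equation}
Choose $\tau\in(0,T/2]$ so small that, for $0<s\le2\tau$, the operator $e^{sD}$ moves each of the four costs by at most $1$, and
\begin{gather}
e^{sD}(z|x)\le(\ub+\eta)gs,\qquad e^{sD}(z|z)\ge1-\eta/2,\qquad \exp\big(sG(x|x)\big)\ge1-\eta,\label{small1}\\
Q_s(z|x)\ge(1-\eta)gs,\qquad \gamma s^2\le Q_s(y|x)\le\min\big(Q_s(x|x),Q_s(z|x)\big).\label{small2}
\end{gather}
The four linear trajectories stay in $\Uc$. Therefore, for $s\le2\tau$, the exact value $v_{T-s}$ is $e^{sD}$ applied to the terminal cost.

Consider a convex scheme with $\max_ih_i\le\tau$. Denote its values by $u_i^0,u_i^\pm,u_i^*$, and the largest of its four errors by $\varepsilon$. We may assume that $\varepsilon\le\varepsilon_0=\min(\eta/4,\eta g\tau/2)$, by requiring $c_0\le\varepsilon_0$. Choose $k$ with $S=T-t_k\in[\tau,2\tau]$. For $i\ge k$, the values of the scheme are within $3/2$ of the respective terminal costs. Thus $x$ is the unique maximizer of $u_i^0$, and
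\begin{equation}
\label{gaps}
u_i^+(y)-u_i^+(x)\ge1,\qquad u_i^-(z)-u_i^-(y)\ge1 .
\end{equation}
For $k\le i<N$, let $m_i=Q_{h_i}(\cdot|x)$. Let $\mu_i=d_im_i$ be a subgradient at $u_{i+1}^0$ of the mapping used at date $i$ in state $x$. Lemma \ref{l:swap} gives $d_i(x)\ge1$. By \eqref{small1},
\begin{equation}
\label{stay}
\prod_{i=k}^{N-1}\mu_i(x)\ge\prod_{i=k}^{N-1}m_i(x)\ge\exp\big(SG(x|x)\big)\ge1-\eta .
\end{equation}
Define $\delta_i=(1-d_i(z))_+\in[0,1]$. All sums below run over $k\le i<N$.

We first show that the scheme must discount the transition to $z$. The differences $E_i=u_i^*-u_i^0$ are nonnegative, by monotonicity. They lie within $2\varepsilon$ of $e^{(T-t_i)D}\1_z$, so $E_i(z)\ge1-\eta$ and $E_k(x)\le(\ub+2\eta)gS$. The subgradient inequality and \eqref{small2} yield
\[
E_i(x)\ge\langle\mu_i,E_{i+1}\rangle\ge\mu_i(x)E_{i+1}(x)+(1-\eta)^2g(1-\delta_i)h_i .
\]
Iterating and using \eqref{stay}, we get $E_k(x)\ge(1-\eta)^3g\sum(1-\delta_i)h_i$. In view of \eqref{eta},
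\begin{equation}
\label{first}
\sum\delta_ih_i\ge\frac{1-\ub}{2}\,S .
\end{equation}

Next we show that this discounting creates curvature. Let $J_i=u_i^++u_i^--2u_i^0$. The values of the scheme are convex functions of the terminal cost, so $J_i\ge0$. The exact values are linear on the three costs, so $J_k(x)\le4\varepsilon$. Apply \eqref{swap} to $u^+_{i+1}$ with $(p,q)=(x,y)$, and to $u^-_{i+1}$ with $(p,q)=(y,z)$. In each case take $\theta=m_i(y)$ if $d_i(p)>d_i(q)$, and $\theta=0$ otherwise. Adding the two inequalities and using \eqref{gaps}, we obtain
\begin{align*}
J_i(x)&\ge\langle\mu_i,J_{i+1}\rangle+m_i(y)\Big[\big(d_i(x)-d_i(y)\big)_++\big(d_i(y)-d_i(z)\big)_+\Big]\\
&\ge\mu_i(x)J_{i+1}(x)+\gamma\delta_ih_i^2 .
\end{align*}
Iterate once more, and use the Cauchy--Schwarz inequality together with $\sum\delta_i\le N$ and \eqref{first}:
\[
4\varepsilon\ge J_k(x)\ge\frac\gamma2\sum\delta_ih_i^2\ge\frac{\gamma}{2N}\Big(\sum\delta_ih_i\Big)^2\ge\frac{\gamma(1-\ub)^2\tau^2}{8N}.\qedhere
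\]
\end{proof}

\begin{remark}
Without law invariance, one could use the exact flow and make no error. Some condition on the chain is needed as well. Suppose the only transition leads from $x$ to $y$, at rate $1$, and put $p=1-e^{-h}$. For $c=0$, an exact step at $x$ is the Choquet integral with the piecewise linear distortion through $(0,0)$, $(p,1-e^{-\ba h})$, $(1-p,e^{-\ub h})$, and $(1,1)$. Its slopes tend to $\ba$, $1$, and $\ub$, so it is concave for small $h$. We do not classify the chains on which the barrier holds.
\end{remark}

\section{Costs Indistinguishable on a Grid}
\label{s:info}

With running costs, the lower bound no longer depends on the structure of the method.

\begin{theorem}
\label{t:info}
Suppose Assumption \ref{a:C} holds and $T=1$. Let $\Xc=\{x,y,z\}$, with $G(y|x)=G(z|x)=1$ and with $y$ and $z$ absorbing. A constant $c_1>0$ exists with the following property. For every grid with $N$ steps, there are a terminal cost $f$ and piecewise continuous running costs $c^0,c^1$, all bounded by $1$, such that:
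\begin{enumerate}
\item[(i)] for every $i$ and every state at time $t_i$, the law of $\big(\int_{t_i}^{t_{i+1}}c^j_t(X_t)\,dt,\,X_{t_{i+1}}\big)$ is the same for $j=0$ and $j=1$;
\item[(ii)] the risk value functions satisfy $v_0^1(x)-v_0^0(x)\ge c_1/N$.
\end{enumerate}
Hence every method that uses only $f$ and the laws in {\rm(i)} has error at least $c_1/(2N)$ at the initial date for one of the two costs. This includes all nested schemes, convex or not.
\end{theorem}
\begin{proof}
Write $a=\ba$. By positive homogeneity, it suffices to find costs bounded by a constant depending only on $a$. Refining the grid only strengthens (i). After adding a number of points that depends only on $a$, we may assume that $e^{2ah_i}\le(a+1)/2$ for all $i$.

Take $f=\1_y$. Given a Lipschitz function $\varphi$ with $\varphi(1)=0$, let the running cost be $-\dot\varphi(t)$ in state $z$ and zero elsewhere. Then $v_t(y)=1$ and $v_t(z)=\varphi(t)$. For
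\[
\varphi_0(t)=1-e^{-a(1-t)},
\]
equation \eqref{ode} gives $v^0_t(x)=\varphi_0(t)$. Thus $x$ and $z$ have the same value at all times.

We break this tie by a rearrangement. Let $\pi(t)=\int_0^te^{-2s}\,ds$. On each interval $[\pi(t_i),\pi(t_{i+1})]$, let $\chi$ be the continuous map that fixes the endpoints and has slopes $3,-3,3$ on the consecutive thirds. It maps the interval onto itself and preserves Lebesgue measure. Put
\[
\varphi_1=\varphi_0\circ\pi^{-1}\circ\chi\circ\pi .
\]
Then $|\dot\varphi_1|\le3e^2a$, and $\varphi_1=\varphi_0$ on the grid. On each $[t_i,t_{i+1}]$, the two functions have the same law under $d\pi$.

Start the chain from $x$ at time $t_i$. The time $\theta$ of a jump to $z$ is distributed proportionally to $d\pi$, and the resulting period cost is $\varphi_j(\theta)-\varphi_j(t_{i+1})$. On all other paths the period cost is zero. Starting from $z$, it is $\varphi_j(t_i)-\varphi_j(t_{i+1})$, and starting from $y$, it is zero. This proves (i).

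Let $\psi=\varphi_1-\varphi_0$. Its positive and negative parts have the same integral $A_i$ over $[t_i,t_{i+1}]$ with respect to $d\pi$. We have $|\dot\varphi_0|\ge ae^{-a}$ and $e^{-2}\le\dot\pi\le1$. The first third of the interval alone therefore gives
\begin{equation}
\label{Ai}
2A_i\ge\tfrac19\,ae^{-a}\,(e^{-2}h_i)^2 .
\end{equation}
Define $\beta(t)=a$ where $\psi(t)>0$, and $\beta(t)=1$ elsewhere. Some pair $(a,b)$ belongs to $C$, and $b\le\beta(t)\le a$. Hence
\[
-\dot v^1_t(x)\ge a\big(1-v^1_t(x)\big)+\beta(t)\big(\varphi_1(t)-v^1_t(x)\big).
\]
The difference $\varDelta(t)=v_t^1(x)-v_t^0(x)$ thus satisfies $-\dot\varDelta\ge-(a+\beta)\varDelta+\beta\psi$ and $\varDelta(1)=0$. It follows that
\[
\varDelta(0)\ge\int_0^1k\beta\psi\,d\pi,\qquad k(t)=\exp\Big(2t-\int_0^t\big(a+\beta(s)\big)\,ds\Big).
\]
Here $k\ge e^{-2a}$, and the ratio of its extreme values on $[t_i,t_{i+1}]$ is at most $e^{2ah_i}$. This interval contributes at least
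\[
A_i\,(a\min k-\max k)\ge A_i\,e^{-2a}\,\frac{a-1}{2}.
\]
Now (ii) follows from \eqref{Ai} and $\sum_ih_i^2\ge1/N$.
\end{proof}

In particular, on this chain the solutions of \eqref{ode} satisfy no exact law invariant recursion of the form stated in \cite[Cor.~4.3]{DR}. By Proposition \ref{p:upper}, the smallest worst-case error of such a recursion with $N$ steps has order exactly $1/N$.

\section{Circuits in Risk-Averse Chains}
\label{s:circuits}

We now turn to arbitrary algorithms. From here on, $C$ is a fixed finite set of rational pairs, as in Example \ref{e:two} with rational parameters. We take $T=1$ and $c=0$. An \emph{instance} consists of a rational generator with exit rates at most $1$ and a rational terminal cost with $\|f\|\le1$. In this section and the next we write $u_t=v_{1-t}$, so that $\dot u_t=H(u_t)$ and $u_0=f$. Implied constants may depend on $C$.

\begin{definition}
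A \emph{circuit} is a system of equations for \emph{signals} $z_0\equiv1,z_1,\dots,z_s\in C^2[0,1]$, of the form
\begin{equation}
\label{circuit}
\ddot z_j=\sum_{r\in R_j}\beta_r|L_r|,\qquad L_r=\sum_{i<j}\alpha_{ri}z_i\quad(r\in R_j),
\end{equation}
with disjoint finite index sets $R_j$, rational coefficients, and rational initial values. Its \emph{size} is $s+\sum_j|R_j|$. Set $d_0=0$, and let $d_j$ be one plus the largest $d_i$ among $z_0$ and the signals occurring on the right in the equation of $z_j$. The \emph{depth} is $d=\max_jd_j$. The \emph{weight} is the least integer $M\ge1$ that bounds all of $\sum_{r\in R_j}|\beta_r|$, $\sum_i|\alpha_{ri}|$, $|z_j(0)|$, and $|\dot z_j(0)|$.
\end{definition}

\begin{lemma}
\label{l:embed}
From a circuit one can construct, in polynomial time, an instance with two distinguished states $x^\pm$ and a rational number $\eta\in(0,1)$ such that
\[
v_0(x^+)-v_0(x^-)=\kappa\,z_s(1),\qquad \kappa\ge\tfrac12\eta^{3d+1},\qquad 1/\eta=O(dM^2).
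\]
The number of states is linear in the size of the circuit.
\end{lemma}
\begin{proof}
Let $a=\ba$, let $b$ be the least number with $(a,b)\in C$, and put $\ell(e)=ae_+-be_-$. The construction rests on the identities
\begin{equation}
\label{twin}
\ell(e)-\ell(-e)=(a+b)e,\qquad \ell(e)+\ell(-e)=(a-b)|e| .
\end{equation}
Fix $\vartheta\in(0,1]$ such that $a'\le a-\vartheta$ whenever $(a',b')\in C$ and $a'<a$. Define
\[
\varDelta=\frac1{2d+2},\qquad\lambda=\frac{\varDelta}{16a},\qquad\eta=\frac{\lambda}{KM^2},\qquad g=\frac{2\eta}{a-b},
\]
where the integer $K\ge3$ depends only on $C$ and ensures $g\le\vartheta\lambda$. Then $(a+b)g\le1$.

\emph{States.} There is an absorbing state $o$, at level $-1$. For $0\le j\le s$, there are two states $x_j^\pm$ at level $2d_j$. For $r\in R_j$, there are three states $p_r^+,p_r^-,p_r^0$ at level $2d_j-1$.

Call the functions $z_j$ and $I_r(t)=\int_0^t|L_r|$ \emph{wires}. Each wire $\zeta$ is assigned a scale $\theta_\zeta$ and two probability measures $\mu_\zeta^\pm$, whose level we call the level of the wire:
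\begin{align*}
\zeta=z_j:&\qquad\theta_\zeta=\eta^{3d_j+1},\qquad\mu_\zeta^\pm=\delta_{x_j^\pm};\\
\zeta=I_r,\ r\in R_j:&\qquad\theta_\zeta=\eta^{3d_j},\qquad\mu_\zeta^+=\tfrac12\big(\delta_{p_r^+}+\delta_{p_r^-}\big),\qquad\mu_\zeta^-=\delta_{p_r^0}.
\end{align*}

\emph{Rates.} To \emph{feed} a pair of states $(y^+,y^-)$ with a combination of wires $\sum\gamma_\zeta\zeta$ at scale $\theta$ means the following. We give $y^\pm$ the outgoing rates
\[
\sum_{\zeta:\,\gamma_\zeta\ne0}\frac{\theta|\gamma_\zeta|}{a\theta_\zeta}\,\mu_\zeta^{\pm\sgn\gamma_\zeta},
\]
and add a transition to $o$ that brings the total to $\lambda$.

Feed $x_j^\pm$ with $\dot z_j=\dot z_j(0)z_0+\sum_{r\in R_j}\beta_rI_r$ at scale $\eta^{3d_j+1}$; for $j=0$ the combination is empty. For $r\in R_j$, feed $p_r^\pm$ with $\dot L_r+(a+b)gL_r$, expanded in the same way, at scale $\eta^{3d_j-1}$. In each case the wires used have lower level than the pair, $\theta/\theta_\zeta\le\eta$, and $\sum|\gamma_\zeta|\le3M^2$. The rate to $o$ is therefore nonnegative. Give $p_r^0$ the average of the rates just assigned to $p_r^+$ and $p_r^-$. Finally, let $p_r^+$ and $p_r^-$ jump to each other at rate $g$. All exit rates are at most $2\lambda$.

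\emph{Terminal costs.} A state at level $k$ has the nominal cost $-(k+1)\varDelta$. We add $\pm\frac12\eta^{3d_j+1}z_j(0)$ at $x_j^\pm$, and $\pm\frac12\eta^{3d_j-1}L_r(0)$ at $p_r^\pm$, for $r\in R_j$. These corrections are at most $\eta M^2\le\varDelta/8$ in size, and $-1\le f\le0$.

\emph{Verification.} The solution stays in $[-1,0]$, so $\|\dot u_t\|\le2a\lambda=\varDelta/8$. Every value thus remains within $\varDelta/4$ of its nominal cost. Each transition to a lower level increases $u_t$ by at least $\varDelta/2$. At a state $x\ne o$, the contribution $U^0$ of these transitions to $U_x(u_t)$ is therefore at least $\lambda\varDelta/2$.

If $x$ is not one of the $p_r^\pm$, then $H_x(u_t)=aU^0$. Otherwise, let $x'$ be its partner and $e=u_t(x')-u_t(x)$. We have $g|e|\le\vartheta\lambda\varDelta/2\le\vartheta U^0$. For $(a',b')\in C$ with $a'<a$, it follows that
\[
a'U^0+g(a'e_+-b'e_-)\le aU^0+gae_+-g|e|\le aU^0+g\ell(e).
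\]
So the maximum in \eqref{H} is attained at $(a,b)$. The function $w_t=\exp(a\lambda t)\,u_t$ consequently satisfies $w_t(o)=0$ and
\begin{equation}
\label{w}
\dot w_t(x)=a\sum_{y\text{ of lower level}}G(y|x)w_t(y)+g\,\ell\big(w_t(x')-w_t(x)\big),
\end{equation}
where the last term occurs only for the states $p_r^\pm$.

We prove by induction on the level that $\langle\mu_\zeta^+-\mu_\zeta^-,w_t\rangle=\theta_\zeta\zeta(t)$ for every wire. Assume this below the level of a given pair. The first terms of \eqref{w} at the two states of the pair then differ by $\theta\sum\gamma_\zeta\zeta(t)$. Together with the initial values, this proves the claim for $z_j$.

For the pair $p_r^\pm$, put $e=w(p_r^+)-w(p_r^-)$ and $\theta=\eta^{3d_j-1}$. By \eqref{twin},
\[
\dot e=\theta\big(\dot L_r+(a+b)gL_r\big)-(a+b)g\,e,\qquad e(0)=\theta L_r(0).
\]
Hence $e=\theta L_r$. The function $\frac12\big(w(p_r^+)+w(p_r^-)\big)-w(p_r^0)$ vanishes at $t=0$. By \eqref{twin} again, its derivative is $\frac g2(a-b)|e|=\eta^{3d_j}|L_r|$. This proves the claim for $I_r$.

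The lemma follows with $x^\pm=x_s^\pm$ and $\kappa=\exp(-a\lambda)\,\eta^{3d_s+1}$.
\end{proof}

The embedding is exact, and the number of bits it consumes is $O(d\log(2dM))$, regardless of the size of the circuit.

\section{The Complexity of Risk Evaluation}
\label{s:complexity}

We construct a shallow circuit that runs through all truth assignments of a formula. They are enumerated by the itineraries of a linear horseshoe map of the interval.

\begin{lemma}
\label{l:sat}
From a 3-CNF formula with $\nu\ge2$ variables one can construct, in polynomial time, a circuit of size $\nu^{O(1)}$, depth $O(\nu/\log\nu)$, and weight $2^{O(\nu)}$, together with a rational number $\gamma\ge2^{-O(\nu)}$. Its last signal satisfies $z_s(1)\ge\gamma$ if the formula is satisfiable, and $z_s(1)=0$ otherwise.
\end{lemma}
\begin{proof}
Let $l=\lceil\log_2\nu\rceil$, $q=2^l$, $m=\lceil\nu/l\rceil$, and $\omega=3q+2$. We may assume that the formula has $k$ clauses, with $1\le k\le8\nu^3$, and we add unused variables to make $ml$ in total.

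\emph{The horseshoe.} Let $F$ be the continuous function that equals $-1$ outside $[1,3q+1]$ and has slope $(-1)^{j-1}$ on $[3j-2,3j+1]$, for $j=1,\dots,q$. With the hat function $\varLambda(y)=(1-|y|)_+$, put $\varPhi(y)=(F*\varLambda)(\omega y)$. This is a cubic spline of class $C^2$, equal to $-1$ outside $(0,1)$. It maps each interval
\[
J_j=\big[(3j-1)/\omega,\ 3j/\omega\big],\qquad j=1,\dots,q,
\]
affinely onto $[0,1]$. Between consecutive intervals, it is either strictly concave with end values $1$, or strictly convex with end values $0$. It is negative before $J_1$ and after $J_q$. Thus $\varPhi^{-1}([0,1])=\bigcup_jJ_j$.

Define $y_0(t)=t$ and $y_{i+1}=\varPhi(y_i)$. The set $\{t:y_i(t)\in[0,1]\}$ consists of $q^i$ disjoint intervals. The function $y_i$ maps each of them affinely onto $[0,1]$, with slope $\pm\omega^i$. For $i=m$, we call these intervals \emph{cells}. They correspond bijectively to the sequences $(j_0,\dots,j_{m-1})$, through the conditions $y_i\in J_{j_i}$.

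If $\varPsi\in C^2(\R)$ and $\varPsi'$ vanishes outside $(0,1)$, the chain rule gives
\begin{equation}
\label{chain}
\frac{d^2}{dt^2}\varPsi(y_i)=\omega^{2i}\,\varPsi''(y_i).
\end{equation}
Indeed, $\ddot y_i=0$ where $y_i\in(0,1)$, and both sides vanish elsewhere. If $\varPsi$ is moreover a cubic spline with rational data, then $\varPsi''$ is continuous, piecewise linear, and compactly supported. It is therefore a linear combination of the functions $|y-\tau|$, with $\tau$ ranging over its knots, and \eqref{chain} has the form \eqref{circuit}. The initial value and slope of $\varPsi(y_i)$ are $\varPsi(0)$ and $0$. Thus $\varPsi(y_i)$ can be added as a signal, one level deeper than $y_i$. In particular, $y_0,\dots,y_m$ are signals.

\emph{Variables.} Fix a $C^2$ cubic spline $S$ with rational data that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The function $S(\omega y-3j+2)-S(\omega y-3j)$ equals $1$ on $J_j$ and $0$ on the other intervals $J_{j'}$. Summing such functions, we obtain splines $\varPsi_1,\dots,\varPsi_l$ whose values on $J_j$ are the binary digits of $j-1$. The $ml$ signals $\varPsi_r(y_i)$, $0\le i<m$, are constant on each cell. As the cell varies, they run through all truth assignments.

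\emph{Clauses.} Fix a quintic spline $\varPi\in C^4(\R)$ with rational data and compact support in $(0,1)$, such that $0\le\varPi\le1$ and $\varPi=1$ on $[\frac13,\frac23]$. A trapezoid convolved twice with a narrow normalized hat will do. Then $\varPi''$ is a $C^2$ cubic spline, so $\psi=\varPi''(y_m)$ can be added as a signal. Let $A\ge\max|\varPi''|$ be an integer.

For a clause $\varGamma$, let $L_\varGamma$ be twice the sum of its literals, minus one, where the negation of $\xi$ is $1-\xi$. On each cell, $L_\varGamma$ is a constant odd integer, which is positive exactly when the clause is satisfied. The function $e_\varGamma=\sgn(L_\varGamma)\varPi(y_m)$ is of class $C^2$ and has zero initial data. By \eqref{chain},
\[
\ddot e_\varGamma=\omega^{2m}\sgn(L_\varGamma)\,\psi=\omega^{2m}\big(|AL_\varGamma+\psi|-|AL_\varGamma|\big).
\]
The second equality holds on the cells because $|\psi|\le A|L_\varGamma|$, and elsewhere because $\psi=0$. So $e_\varGamma$ is a signal.

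\emph{Output.} Put $L=\sum_\varGamma e_\varGamma-k+1$. We have $L\le0$ outside the cells of satisfying assignments, and $L=1$ on the middle third of each such cell. Since $L+2k\ge0$, the last signal can be defined by
\[
\ddot z_s=2L_+=|L|+|L+2k|-2k|z_0|,\qquad z_s(0)=\dot z_s(0)=0 .
\]
Then $z_s(1)=2\int_0^1(1-t)L_+\,dt$. The cells have length $\omega^{-m}$ and lie in $[0,1-2/\omega]$, so we may take $\gamma=\omega^{-m-1}$. The depth is at most $m+4$, the size is $\nu^{O(1)}$, and the weight is at most $\omega^{2m}\nu^{O(1)}=2^{O(\nu)}$.
\end{proof}

The Exponential Time Hypothesis \cite{IP} asserts that, for some $s_0>0$, satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $2^{s_0\nu}$ times a polynomial. Below, algorithms are deterministic, and $\mathrm{poly}$ denotes a polynomial in $B$ and the binary length of the instance.

\begin{theorem}
\label{t:eth}
Fix a finite rational set $C$ satisfying Assumption \ref{a:C}. Consider the problem of computing $v_0$ with error at most $2^{-B}$, given an instance with $n\ge2$ states and an integer $B\ge1$. Constants $0<c_2<c_3$ exist such that:
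\begin{enumerate}
\item[(i)] the problem can be solved in time $2^{c_3\sqrt{B\log(nB)}}\,\mathrm{poly}$;
\item[(ii)] under the Exponential Time Hypothesis, it cannot be solved in time $2^{c_2\sqrt{B\log(nB)}}\,\mathrm{poly}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with (ii). Apply Lemma \ref{l:embed} to the circuit of Lemma \ref{l:sat}. The instance has $n=\nu^{O(1)}$ states. The difference $v_0(x^+)-v_0(x^-)$ is zero for an unsatisfiable formula. For a satisfiable one, it is at least the known number $\frac12\eta^{3d+1}\gamma\ge2^{-O(\nu^2/\log\nu)}$. Therefore $B=O(\nu^2/\log\nu)$ bits decide satisfiability. Since $\sqrt{B\log(nB)}=O(\nu)$, assertion (ii) holds for sufficiently small $c_2$.

For (i), we use the Picard iteration of \cite[sec.~3.4]{FRSZ}, with its switching times rounded to a dyadic grid. For $u\in\R^{\Xc}$, define a generator $\Dc(u)$ as follows. In row $x$, take the first pair $(a,b)\in C$ that attains \eqref{H}. Multiply each rate $G(y|x)$, $y\ne x$, by $a$ if $u(y)>u(x)$, and by $b$ otherwise. Then $H(u)=\Dc(u)u$. The number $L=2\ba$ bounds both $\|\Dc(u)\|$ and the Lipschitz constant of $H$.

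Let $p=\big\lceil\sqrt{B/\log_2(nB)}\,\big\rceil$. Let $N=1/h$ be the least power of two with $Lh\le\frac12$ and $L(Lh)^p\le2^{-B-1}$. Let $\tau$ be the largest power of $\frac12$ with $(8L^2+N)\tau\le2^{-B-1}$, and denote by $[s]$ the number $s$ rounded down to $\tau\mathbb Z$. One step, from a vector $w$ with $\|w\|\le1$, computes
\[
P_0\equiv w,\qquad P_{k+1}(t)=w+\int_0^t\Dc\big(P_k([s])\big)P_k(s)\,ds,\qquad0\le t\le h,\quad 0\le k<p .
\]
It returns $P_p(h)$, rounded to $\tau\mathbb Z$ and truncated to $[-1,1]$. We make $N$ steps, starting from $f$.

By induction, $\|P_k\|\le2$ and $P_k$ has Lipschitz constant $2L$. The integrand thus differs from $H(P_k(s))$ by at most $4L^2\tau$. Let $E_k$ be the uniform distance on $[0,h]$ between $P_k$ and the exact solution starting from $w$. Then $E_0\le Lh$ and $E_{k+1}\le LhE_k+4L^2\tau h$, whence $E_p\le(Lh)^{p+1}+8L^2\tau h$. The exact flow is nonexpansive and preserves $[-1,1]^{\Xc}$. The final error is therefore at most $N(E_p+\tau)\le2^{-B}$.

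Each $P_k$ is a piecewise polynomial of degree at most $k$, with break points in $\tau\mathbb Z$. On one piece, $\Dc(P_k(\cdot))$ is determined by the signs of fewer than $n^2$ differences of coordinates and, once these are fixed, by at most $n|C|^2$ comparisons in \eqref{H}. All these are signs of polynomials of degree at most $p$. The grid points of the piece thus split into $(np)^{O(1)}$ runs on which the matrix is constant. The runs can be found in polynomial time by Sturm sequences and bisection. Consequently, each $P_k$ has at most $(np)^{O(p)}$ pieces.

It remains to bound the numbers involved. Let $Q$ be the product of the denominators occurring in $G$ and $C$. A common denominator of all coefficients of $P_k$, multiplied by $Q\,(k+1)!\,\tau^{-k-1}$, is a common denominator for $P_{k+1}$. On every piece, the $i$th derivative of $P_k$ is bounded by $2L^i$. Hence all coefficients have polynomial binary length, and the running time is $N(np)^{O(p)}\,\mathrm{poly}$. Finally, $\log N=O(1+B/p)$ and $p\log(np)=O\big(\sqrt{B\log(nB)}+\log(nB)\big)$, which proves (i).
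\end{proof}

\end{document}
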